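\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}

\begin{document}

\title{A Short Proof That Graph Filters\\ Converge to Graphon Filters}
\author{Claude}
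\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graphons are limits of dense graphs, and graphon filters describe how graph filters behave on large networks. The theorem behind this statement, due to Ruiz, Chamon and Ribeiro, says that a Lipschitz filter maps convergent sequences of graph signals to convergent sequences, for every limit graphon and every finite energy limit signal. This paper proves the theorem from two one-line inequalities: (i) on an indicator function, the shift error is controlled by the cut norm; (ii) on an eigenfunction of the limit graphon, the filter error is controlled by the shift error. The proof needs no convergence of eigenvalues or eigenspaces, no comparison between the cut and operator norms, and no polynomial approximation. The same two inequalities show that an $L$-Lipschitz filter changes by at most $L(8\delta)^{1/4}$ in operator norm when the graphon changes by $\delta$ in cut norm.
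\end{abstract}

\section{Introduction}\label{sec:intro}

A spectral graph filter is specified by a scalar function $h$, so a filter designed on one graph can be run on any other. For this to be useful, similar graphs carrying similar signals must produce similar outputs. Ruiz, Chamon and Ribeiro made this precise in their theory of graphon signal processing \cite{rcr}. Their main and most general result \cite[Thm.~4]{rcr} is that, if graphs converge to a graphon $\bW$, the inputs converge to a signal $X$, and $h$ is Lipschitz, then the outputs converge to the output of the graphon filter.

The original proof matches the spectral decomposition of the graphs to that of $\bW$. It obtains eigenvalue convergence from cycle densities, bounds the operator norm by the cut norm, and controls eigenspaces with a Davis--Kahan inequality. It then treats large and small, and simple and repeated, eigenvalues separately. Eigenspace convergence for arbitrary graphons is also studied in \cite{szegedy,gjk}. The simplest earlier route we know is that of Maskey, Levie and Kutyniok \cite[Sec.~5.1]{mlk}, who prove operator norm convergence for continuous filters. This route rests on two theorems. One says that cut norm convergence implies operator norm convergence, and is proved by interpolation \cite[Lemma~E.6]{janson} or by counting $4$-cycles \cite[Ch.~8]{lovasz}. The other is norm continuity of the functional calculus, whose standard proof handles polynomials first and then invokes the Weierstrass theorem.

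In this paper we show that neither theorem is needed. The result concerns one limit signal at a time, and all the operators involved are uniformly bounded. Each convergence statement can therefore be checked on any family of signals with dense span, and we are free to choose a family on which it is immediate. For the shift operators we choose indicator functions, since the cut norm is defined through them. For the filters we choose the eigenfunctions of the limit graphon, since the limit filter is defined through them.

Our contributions are: (i) a short, self-contained proof of \cite[Thm.~4]{rcr} (Thm.~\ref{thm:main}), which also covers many discontinuous filters (Prop.~\ref{prop:general}); (ii) an explicit error bound for all Lipschitz filters and all graphons, derived from the same two inequalities (Thm.~\ref{thm:rate}); and (iii) short derivations of operator norm convergence and of the spectral convergence theorems of \cite{rcr} (Cors.~\ref{cor:norm}--\ref{cor:spectral}). The proof of Thm.~\ref{thm:main} does not depend on (ii) or (iii).

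The individual steps have precedents. Splitting an integral by sign, as in Lemma~\ref{lem:cut}, is a standard device for the cut norm \cite[Ch.~8]{lovasz}, \cite{levie23}. Lemma~\ref{lem:eig} is a special case of the frequency-wise transferability inequality of Levie, Huang, Bucci, Bronstein and Kutyniok \cite{lhbbk}, and the same computation underlies the classical Hilbert--Schmidt estimate for Lipschitz functions of operators \cite{ap16}. It is also classical that strong convergence of self-adjoint operators passes to continuous functions of them and to suitable spectral projections \cite[Sec.~VIII.7]{rs}. What we add is the observation that these two inequalities suffice, together with the squaring argument behind Thm.~\ref{thm:rate}. None of the works just cited is used in our proofs.

Secs.~\ref{sec:graphons} and \ref{sec:filters} fix the definitions. Sec.~\ref{sec:conv} contains the results and the entire proof of the main theorem, and two supplementary proofs are in the appendices. We write $L^2$ for the real space $L^2([0,1])$, $\|\cdot\|$ for its norm, $\opn{\cdot}$ for the operator norm, and $\|h\|_\infty=\sup|h|$.

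\section{Graphs and Graphons}\label{sec:graphons}

A graph $\bG$ on $n$ nodes is given by a symmetric adjacency matrix $\bS\in[0,1]^{n\times n}$, and a graph signal is a pair $(\bG,\bx)$ with $\bx\in\R^n$. A graphon is a symmetric measurable function $\bW:[0,1]^2\to[0,1]$, and a graphon signal is a pair $(\bW,X)$ with $X\in L^2$. The cut norm of a bounded measurable kernel $\bK$ is
\begin{equation}\label{eq:cut}
\|\bK\|_\square=\sup_{A,B}\Big|\int_{A\times B}\bK(u,v)\,du\,dv\Big|,
\end{equation}
where $A$ and $B$ range over measurable subsets of $[0,1]$.

To compare graphs with graphons, divide $[0,1]$ into consecutive intervals $I_1,\dots,I_n$ of length $1/n$. The graphon $\bW_\bG$ induced by $\bG$ equals $[\bS]_{jk}$ on $I_j\times I_k$. The signal induced by $\bx$ is the step function $J_n\bx=\sum_j[\bx]_j\one_{I_j}$.

\begin{definition}[Convergence of graph signals]\label{def:conv}
The $n$-node graph signals $(\bG_n,\bx_n)$ converge to $(\bW,X)$ along the node permutations $\{\pi_n\}$ if
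\begin{equation}\label{eq:conv}
\|\bW_{\pi_n(\bG_n)}-\bW\|_\square\to0,\qquad
\|J_n\pi_n(\bx_n)-X\|\to0 .
\end{equation}
\end{definition}

The first condition is the definition of an admissible sequence of permutations in \cite[Def.~1]{rcr}, so both conditions are among the hypotheses of \cite[Thm.~4]{rcr}. The definition of convergence in \cite[Def.~2]{rcr} also lists convergence of the homomorphism densities of $\bG_n$. We never use that condition. It carries over from inputs to outputs because filtering does not change the graphs.

\section{Graph and Graphon Filters}\label{sec:filters}

A bounded measurable kernel $\bK$ acts on $L^2$ by
\[
(T_\bK f)(v)=\int_0^1\bK(u,v)f(u)\,du .
\]
For a graphon $\bW$, the shift operator $T_\bW$ is compact and self-adjoint, with norm at most one. By the spectral theorem \cite[Ch.~28]{lax}, $L^2$ has an orthonormal basis $\{\varphi_i\}$ with $T_\bW\varphi_i=\lambda_i\varphi_i$ and $\lambda_i\in[-1,1]$. This basis includes a basis of the null space. The Fourier coefficients of $X$ are $\hat X_i=\ip{X}{\varphi_i}$.

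\begin{definition}[Filters]\label{def:filter}
Let $h:[-1,1]\to\R$ be bounded. The graphon filter with frequency response $h$ is
\begin{equation}\label{eq:filter}
h(T_\bW)X=\sum_i h(\lambda_i)\hat X_i\varphi_i .
\end{equation}
For an $n$-node graph with orthogonal diagonalization $\bS=\bV\boldsymbol\Lambda\bV^{\mathsf T}$, the graph filter is $h(\bS/n)=\bV h(\boldsymbol\Lambda/n)\bV^{\mathsf T}$.
\end{definition}

The operator $h(T_\bW)$ is self-adjoint and has norm at most $\|h\|_\infty$. It multiplies \emph{every} eigenfunction with eigenvalue $\lambda$ by $h(\lambda)$, because such a function is orthogonal to each $\varphi_i$ with $\lambda_i\ne\lambda$.

Graph filters are graphon filters applied to step functions. Indeed, integrating over the intervals $I_j$ gives $T_{\bW_\bG}J_n\bx=J_n(\bS\bx/n)$. Thus $J_n$ sends each eigenvector of $\bS/n$ to an eigenfunction of $T_{\bW_\bG}$ with the same eigenvalue. The identity
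\begin{equation}\label{eq:induce}
J_n\,h(\bS/n)\bx=h(T_{\bW_\bG})J_n\bx
\end{equation}
therefore holds for eigenvectors, and by linearity for all $\bx$.

\section{Graph Filters Converge to Graphon Filters}\label{sec:conv}

We first prove the main theorem (Sec.~\ref{sbs:main}). We then make it quantitative (Sec.~\ref{sbs:rate}) and deduce the spectral convergence results from which the original proof started (Sec.~\ref{sbs:spectral}).

\subsection{Convergence in the vertex domain}\label{sbs:main}

We call $h$ \emph{$L$-Lipschitz} if $|h(\mu)-h(\lambda)|\le L|\mu-\lambda|$ for all $\mu,\lambda\in[-1,1]$. The condition is displayed on $[0,1]$ in \cite{rcr}, but eigenvalues can be negative, so it has to be read on $[-1,1]$.

\begin{theorem}[Convergence of filter outputs {\cite[Thm.~4]{rcr}}]\label{thm:main}
Let $\bW$ be any graphon, let $X\in L^2$, and let $h$ be $L$-Lipschitz. If $(\bG_n,\bx_n)$ converges to $(\bW,X)$ along $\{\pi_n\}$, then the outputs $\by_n=h(\pi_n(\bS_n)/n)\,\pi_n(\bx_n)$ satisfy
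\[
\|J_n\by_n-h(T_\bW)X\|\to0 .
\]
\end{theorem}

The proof uses two inequalities. In both, $\bU$ and $\bW$ are arbitrary graphons and
\begin{equation}\label{eq:errors}
D=T_\bU-T_\bW,\qquad \Delta=h(T_\bU)-h(T_\bW).
\end{equation}

\begin{lemma}[Shift error on indicators]\label{lem:cut}
For every measurable $A\subseteq[0,1]$, we have $\|D\one_A\|^2\le2\|\bU-\bW\|_\square$.
\end{lemma}

\begin{proof}
The function $g=D\one_A$ satisfies $|g|\le1$, so
\[
\|g\|^2\le\int|g|
=\int\limits_{A\times\{g>0\}}\!\!(\bU-\bW)-\int\limits_{A\times\{g<0\}}\!\!(\bU-\bW).
\]
Apply \eqref{eq:cut} to each of the last two integrals.
\end{proof}

\begin{lemma}[Filter error on eigenfunctions]\label{lem:eig}
If $h$ is $L$-Lipschitz and $\varphi$ is an eigenfunction of $T_\bW$, then $\|\Delta\varphi\|\le L\|D\varphi\|$.
\end{lemma}

\begin{proof}
If $\lambda$ is the eigenvalue, then $\Delta\varphi=h(T_\bU)\varphi-h(\lambda)\varphi$ and $D\varphi=T_\bU\varphi-\lambda\varphi$. Let $a_j$ be the coefficients of $\varphi$ in an orthonormal eigenbasis of $T_\bU$ with eigenvalues $\mu_j$. By Parseval's identity,
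\begin{align}
\|\Delta\varphi\|^2&=\sum_j\big(h(\mu_j)-h(\lambda)\big)^2a_j^2\notag\\
&\le L^2\sum_j(\mu_j-\lambda)^2a_j^2=L^2\|D\varphi\|^2,\label{eq:parseval}
\end{align}
as claimed.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $D_n$ and $\Delta_n$ be the operators \eqref{eq:errors} for $\bU=\bW_n:=\bW_{\pi_n(\bG_n)}$. Their norms are at most $2$ and $2\|h\|_\infty$, respectively. For any operators $R_n$ with $\opn{R_n}\le M$, the subspace
\[
\cN(R)=\{f\in L^2:\|R_nf\|\to0\}
\]
is closed, since $\limsup_n\|R_nf\|\le M\|f-g\|$ for all $f\in L^2$ and $g\in\cN(R)$.

By Lemma~\ref{lem:cut}, $\cN(D)$ contains every indicator. Simple functions are dense, so $\cN(D)=L^2$. By Lemma~\ref{lem:eig}, $\cN(\Delta)$ then contains every $\varphi_i$. These form a basis, so $\cN(\Delta)=L^2$. Finally, put $X_n=J_n\pi_n(\bx_n)$. By \eqref{eq:induce} we have $J_n\by_n=h(T_{\bW_n})X_n$, and hence
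\[
\|J_n\by_n-h(T_\bW)X\|\le\|h\|_\infty\|X_n-X\|+\|\Delta_nX\| .
\]
Both terms tend to zero.
\end{proof}

This is the whole proof. Besides the eigenbasis, which is needed to define the filter, it uses only Parseval's identity and the density of simple functions. Table~\ref{tb:compare} lists what has been removed. Repeated eigenvalues and their accumulation at zero cause no difficulty because \eqref{eq:parseval} never pairs $\varphi$ with a particular graph eigenvector. The function $\varphi$ may spread over many of them, and the sums are still compared term by term.

\begin{table}[t]
\centering
\caption{Tools used to prove Thm.~\ref{thm:main}.}
\label{tb:compare}
\begin{tabular}{l|ccc}
\hline
 & \cite{rcr} & \cite{mlk} & Here\\ \hline
Operator norm convergence of the shifts & yes & yes & no\\
Eigenvalue convergence & yes & no & no\\
Eigenspace perturbation bound & yes & no & no\\
Cases by eigenvalue size and multiplicity & yes & no & no\\
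Norm continuity of functional calculus & no & yes & no\\ \hline
\end{tabular}
\end{table}

Inequality \eqref{eq:parseval} involves the regularity of $h$ only at the point $\lambda$. The same proof therefore applies to all continuous filters, and to ideal band-pass filters whose cutoffs are not eigenvalues of $T_\bW$.

\begin{proposition}[Filters that need not be Lipschitz]\label{prop:general}
Thm.~\ref{thm:main} holds for every bounded $h$ that is continuous at each eigenvalue $\lambda_i$ with $\hat X_i\ne0$.
\end{proposition}

\begin{proof}
Fix such an $i$ and $\epsilon>0$. Choose $\eta>0$ so that $|h(\mu)-h(\lambda_i)|\le\epsilon$ when $|\mu-\lambda_i|\le\eta$, and put $C=2\|h\|_\infty/\eta$. Then $(h(\mu)-h(\lambda_i))^2\le\epsilon^2+C^2(\mu-\lambda_i)^2$ for all $\mu\in[-1,1]$. Using this bound in \eqref{eq:parseval} gives
\[
\|\Delta_n\varphi_i\|^2\le\epsilon^2+C^2\|D_n\varphi_i\|^2\to\epsilon^2 .
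\]
Since $\epsilon$ is arbitrary, $\varphi_i\in\cN(\Delta)$. The signal $X$ lies in the closed span of these $\varphi_i$, so $X\in\cN(\Delta)$, and we conclude as before.
\end{proof}

Some continuity is necessary. Complete graphs without loops, carrying the all-ones signal, converge to $\bW\equiv1$ and $X\equiv1$. Their normalized eigenvalues are $1-1/n$ and $-1/n$. If $h$ is the indicator of $\{1\}$, then $\by_n=0$ for all $n$, whereas $h(T_\bW)X=X$.

\subsection{An explicit error bound}\label{sbs:rate}

Lemmas~\ref{lem:cut} and \ref{lem:eig} can also be combined without any density argument. This gives a second proof of Thm.~\ref{thm:main}, slightly longer than the first, with an error bound that is uniform over graphons and signals.

\begin{theorem}[Filter error in terms of the cut norm]\label{thm:rate}
For all graphons $\bU,\bW$ and every $L$-Lipschitz $h$,
\[
\opn{h(T_\bU)-h(T_\bW)}\le L\big(8\|\bU-\bW\|_\square\big)^{1/4}.
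\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

The idea is to normalize $h(0)=0$ and write $\Delta^2=\Delta h(T_\bU)-\Delta h(T_\bW)$. Lemma~\ref{lem:eig} applies to the first term in the eigenbasis of $T_\bU$ and to the second in that of $T_\bW$. In each term, the extra factor $h$ damps the small eigenvalues. In the notation of Sec.~\ref{sbs:main}, the resulting bound is
\begin{multline*}
\|J_n\by_n-h(T_\bW)X\|\le\|h\|_\infty\|X_n-X\|\\
+L\big(8\|\bW_n-\bW\|_\square\big)^{1/4}\|X\| .
\end{multline*}
We also recover the operator norm convergence proved in \cite{mlk}, for the graphons considered here.

\begin{corollary}[Convergence in operator norm]\label{cor:norm}
If $\|\bW_n-\bW\|_\square\to0$ and $h$ is continuous on $[-1,1]$, then $\opn{h(T_{\bW_n})-h(T_\bW)}\to0$.
\end{corollary}

\begin{proof}
Given $\epsilon>0$, take a piecewise linear interpolant $g$ of $h$ with $\|h-g\|_\infty\le\epsilon$. Applying Thm.~\ref{thm:rate} to $g$ shows that $\limsup_n\opn{h(T_{\bW_n})-h(T_\bW)}\le2\epsilon$.
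\end{proof}

\begin{remark}[Related bounds]
Thm.~\ref{thm:rate} does not follow from a bound of the form $\opn{\Delta}\le CL\opn{D}$ for self-adjoint operators, since no such bound holds for general Lipschitz functions \cite{ap16}. The linear bound in \cite{mlk} assumes that $h'$ is Lipschitz. The exponent $1/4$, with an unspecified constant, does follow from the Potapov--Sukochev theorem for the Schatten $4$-norm \cite{ps} and the $4$-cycle estimate in \cite[Ch.~8]{lovasz}. Every exponent below $1/2$ follows from \cite{ap10} and \cite[Lemma~E.6]{janson}. The exponent in Thm.~\ref{thm:rate} is thus not optimal. Its merits are the explicit constant and the elementary proof.
\end{remark}

\subsection{Convergence in the spectral domain}\label{sbs:spectral}

For a matrix or a shift operator, index the positive eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$ and the negative ones as $\lambda_{-1}\le\lambda_{-2}\le\cdots$, with multiplicity, and pad finite lists with zeros. Let $\{\bv_{n,i}\}$ be an orthonormal eigenbasis of $\bS_n$, indexed accordingly for the nonzero eigenvalues and by any unused indices for the zero ones. The graph Fourier coefficients of $\bx_n$ are $[\hat\bx_n]_i=\bv_{n,i}^{\mathsf T}\bx_n$. For $c>0$, the signal $X$ is \emph{$c$-bandlimited} if its Fourier coefficients vanish outside the finite set $\cC=\{i:|\lambda_i|\ge c\}$.

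\begin{corollary}[Frequency responses and Fourier transforms]\label{cor:spectral}
Let the graphs $\bG_n$ be labeled so that $\|\bW_{\bG_n}-\bW\|_\square\to0$.
\begin{enumerate}
\item[(i)] For every $i\in\mathbb Z\setminus\{0\}$ and every continuous $h$, we have $h(\lambda_i(\bS_n)/n)\to h(\lambda_i(T_\bW))$.
\item[(ii)] Let $X$ be $c$-bandlimited, and suppose that $\lambda_i(T_\bW)$ is simple for each $i\in\cC$. Choose the signs of the eigenvectors so that $\ip{J_n\bv_{n,i}}{\varphi_i}\ge0$ for $i\in\cC$ and large $n$. Then, for any signals $\bx_n$, we have $\|J_n\bx_n-X\|\to0$ if and only if
\begin{equation}\label{eq:gft}
\sum_{i\in\cC}\Big(\frac{[\hat\bx_n]_i}{\sqrt n}-\hat X_i\Big)^2+\sum_{i\notin\cC}\frac{[\hat\bx_n]_i^2}{n}\to0 .
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:spectral}.
\end{proof}

Part (i) is \cite[Thm.~2]{rcr}. Part (ii) gives both directions of \cite[Thm.~1]{rcr}, with convergence of the transforms understood in $\ell^2$ and with the scaling and the choice of signs made explicit.

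\section{Conclusions}\label{sec:conclusions}

We have proved that graph filter outputs converge to graphon filter outputs by testing the shift operators on indicators and the filters on eigenfunctions of the limit. The argument applies to every graphon and every finite energy signal at once, and requires no information about how the graph spectra converge. The same two tests give an explicit transferability bound that depends only on the Lipschitz constant of the filter and the cut norm.

\appendices

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Let $\delta=\|\bU-\bW\|_\square$, and let $D$ and $\Delta$ be as in \eqref{eq:errors}. Subtracting a constant from $h$ does not change $\Delta$, so we may assume that $h(0)=0$. Then $|h(\lambda)|\le L|\lambda|$.

A measurable $f:[0,1]\to[0,1]$ is an average of indicators, $f=\int_0^1\one_{\{f>s\}}\,ds$. Fubini's theorem, the Cauchy--Schwarz inequality in $s$, and Lemma~\ref{lem:cut} give
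\[
\|Df\|^2\le\int_0^1\|D\one_{\{f>s\}}\|^2\,ds\le2\delta .
\]
This applies to each row $w_u=\bW(u,\cdot)$. The operator $DT_\bW$ has kernel $\bK(u,v)=(Dw_u)(v)$, so $\ip{\bK(\cdot,v)}{\varphi_i}=\lambda_i(D\varphi_i)(v)$. Applying Parseval's identity in $u$ and integrating over $v$, we get
\begin{equation}\label{eq:hs}
\sum_i\lambda_i^2\|D\varphi_i\|^2=\iint\bK^2=\int_0^1\|Dw_u\|^2\,du\le2\delta .
\end{equation}

Now let $\|X\|=1$. By \eqref{eq:filter}, Lemma~\ref{lem:eig}, Cauchy--Schwarz and \eqref{eq:hs},
\begin{align*}
\|\Delta h(T_\bW)X\|&\le\sum_i|\hat X_i|\,|h(\lambda_i)|\,\|\Delta\varphi_i\|\\
&\le L^2\sum_i|\hat X_i|\,|\lambda_i|\,\|D\varphi_i\|\le L^2\sqrt{2\delta}.
\end{align*}
Exchanging $\bU$ and $\bW$ only changes the sign of $\Delta$, so the same bound holds for $\|\Delta h(T_\bU)X\|$. Since $\Delta$ is self-adjoint,
\[
\|\Delta X\|^2=\ip{X}{\Delta h(T_\bU)X-\Delta h(T_\bW)X}\le L^2\sqrt{8\delta}.
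\]
Taking square roots proves the theorem. \hfill$\square$

\section{Proof of Corollary~\ref{cor:spectral}}\label{app:spectral}

Write $T_n=T_{\bW_{\bG_n}}$, $D_n=T_n-T_\bW$ and $\lambda_i=\lambda_i(T_\bW)$. Thm.~\ref{thm:rate} with $h(\lambda)=\lambda$ gives $\opn{D_n}\to0$. The range of $T_n$ lies in $J_n\R^n$, where $T_n$ acts as $\bS_n/n$, so $\lambda_i(T_n)=\lambda_i(\bS_n)/n$. We use Weyl's inequality, a consequence of the minimax principle \cite[Ch.~28]{lax}: compact self-adjoint operators $T,T'$ satisfy $|\lambda_i(T)-\lambda_i(T')|\le\opn{T-T'}$ for all $i\in\mathbb Z\setminus\{0\}$. It gives $\lambda_i(\bS_n)/n\to\lambda_i$, which proves (i).

For (ii), note that the functions $\varphi_{n,j}=\sqrt n\,J_n\bv_{n,j}$ are orthonormal eigenfunctions of $T_n$. Fix $i\in\cC$. Since $\lambda_i$ is simple and nonzero, there is $\eta>0$ such that zero and all $\lambda_j$ with $j\ne i$ are at distance at least $2\eta$ from $\lambda_i$. Take $n$ so large that $\opn{D_n}<\eta$. By Weyl's inequality, $\lambda_i(T_n)$ is nonzero and simple, and every other eigenvalue of $T_n$ is at distance at least $\eta$ from $\lambda_i$. Expanding $\varphi_i$ in an eigenbasis of $T_n$, as in \eqref{eq:parseval}, yields
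\[
\eta^2\big(1-\ip{\varphi_i}{\varphi_{n,i}}^2\big)\le\|D_n\varphi_i\|^2\to0 .
\]
By the choice of signs, $\ip{\varphi_i}{\varphi_{n,i}}\to1$, that is, $\varphi_{n,i}\to\varphi_i$ in $L^2$.

Since $\cC$ is finite, $Z_n=\sum_{i\in\cC}\hat X_i\varphi_{n,i}$ converges to $X$. We also have $J_n\bx_n=\sum_j([\hat\bx_n]_j/\sqrt n)\,\varphi_{n,j}$, so the left side of \eqref{eq:gft} equals $\|J_n\bx_n-Z_n\|^2$. It tends to zero if and only if $\|J_n\bx_n-X\|$ does. \hfill$\square$

\end{document}
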